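# On Best Responses and Equilibrium Computation

Claude

*Autonomous unpublished manuscript*

## 1 Minimax Duality via Best Responses

One of the oldest recipes for solving a zero-sum game is Brown's *fictitious play* [5]. Each player forms a belief by averaging the opponent's past moves, and then plays a best response to that belief. Robinson [17] proved that this converges in every matrix game. Part of its appeal is that whoever runs it never has to look at a payoff.

Abernethy and Wang [2] showed that the Frank-Wolfe method is a procedure of the same kind. In the game $g(x,y)=f^*(x)-\langle x,y\rangle$, one player's best response is a gradient of $f$ and the other's is a linear minimization. Their rates rest on curvature, either smoothness of $f$ or strong convexity of the feasible set. The minimax theorem itself needs no curvature. So we ask: *how fast can best responses alone solve a general convex-concave game, if the beliefs may be formed in any way at all?*

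Let $X,Y$ be compact convex sets, and let $g:X\times Y\to\mathbb R$ be continuous, convex in $x$ and concave in $y$. We measure a pair of strategies by

$$\operatorname{gap}(p,q):=\max_{y\in Y}g(p,y)-\min_{x\in X}g(x,q).$$

Write $\mathcal G_d$ for the class of such games in which $X=Y$ is the Euclidean unit ball of $\mathbb R^d$ and $g$ is 1-Lipschitz in each argument.

**Theorem 1.** *Suppose that $T\to\infty$ and $d/\ln^3T\to\infty$. The smallest gap that a deterministic algorithm can guarantee on $\mathcal G_d$ from $T$ rounds of best responses is*

$$\frac{\pi+o(1)}{\ln T}.$$

*A randomized algorithm guarantees expected gap at most $32(d+1)^{1/4}/\sqrt T$, for all $d$ and $T$.*

Randomization therefore helps exponentially. Our bounds show that in dimension $d=C\epsilon^{-3}$, for an absolute constant $C$ and small $\epsilon$, every deterministic algorithm needs more than $e^{1/\epsilon}$ rounds to reach gap $\epsilon$. With randomization, $O(\epsilon^{-7/2})$ rounds suffice.

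### 1.1 A Primer on Best-Response Algorithms

An algorithm knows $X$, $Y$ and $T$, but not $g$. On round $t$ it names *beliefs* $p_t\in X$ and $q_t\in Y$, and it receives

$$y_t\in\arg\max_{y\in Y}g(p_t,y),\qquad x_t\in\arg\min_{x\in X}g(x,q_t).$$

After $T$ rounds it outputs a pair in $X\times Y$. Its choices are Borel functions of the earlier answers and, if it is randomized, of a random seed. The oracle may break ties by any Borel rule, and this rule may depend on the history.

Let us recall what is known about three families of strategies.

(`FictitiousPlay`) The beliefs are running averages. Hofbauer and Sorin [11] proved convergence in all convex-concave games. The rate is exponential in continuous time, and the discrete-time result gives no rate. Daskalakis and Pan [6] showed that with adversarial tie-breaking the rate in an $n\times n$ matrix game can be as slow as $T^{-1/n}$.

(`FollowTheLeader`, `BeTheLeader`) A player optimizes a weighted sum of past payoffs, that is, she responds to a *mixture* of the opponent's moves. In the Frank-Wolfe game this is the same as responding to their average, and under curvature assumptions it gives fast rates [1, 2]. For general games we treat it as a stronger oracle, which our deterministic lower bound also covers.

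(`PerturbedLeader`) The beliefs are randomly perturbed. This idea is due to Hannan [9], who obtained polynomial rates in finite games. Lan [13] used it for nonsmooth Frank-Wolfe. In both settings the interaction between the players is bilinear.

When a bilinear coupling is known to the algorithm, linear minimization gives dimension-free polynomial rates [12]. On the negative side, Hazan and Koren [10] showed that $n\times n$ games take time $\tilde\Theta(\sqrt n)$ given best responses and payoff entries. Zhang and Sandholm [20] proved exponential lower bounds for the double oracle algorithm, using among others the game "name the larger number", which also underlies our construction. We know of no earlier rate for best-response algorithms on all of $\mathcal G_d$, and of no superpolynomial lower bound against all deterministic ones.

### 1.2 The Optimal Rate via Harmonic Weights

The optimal deterministic algorithm is fictitious play with a fading memory, in which a move made $j$ rounds ago has weight about $1/j$. For an integer $M$, set

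$$k_j:=\max\Big\{\frac1j-\frac1M,\,0\Big\}\quad(j\ge1),\qquad K_t:=\sum_{j=1}^{t-1}k_j .$$

**Algorithm 1** Harmonic fictitious play

1. **Input:** $T$, $M$, and arbitrary $p_1\in X$, $q_1\in Y$.
2. **for** $t=1,\dots,T$ **do**
3. $\quad$ If $t>1$, set $p_t:=K_t^{-1}\sum_{s<t}k_{t-s}x_s$ and $q_t:=K_t^{-1}\sum_{s<t}k_{t-s}y_s$.
4. $\quad$ Receive best responses $y_t$ to $p_t$ and $x_t$ to $q_t$.
5. **Output:** $(\bar p,\bar q):=\sum_tK_t(p_t,q_t)\big/\sum_tK_t$.

**Theorem 2.** *Let $X$ lie in a Euclidean ball of radius $R$, and let $g$ be convex-concave and $G$-Lipschitz in $x$. For $3\le M\le T$, Algorithm 1 satisfies*

$$\operatorname{gap}(\bar p,\bar q)\le GR\,\frac{\pi+2M/T}{\ln M-1}.$$

*With $M=\lceil T/\ln T\rceil$, this is $(\pi+o(1))GR/\ln T$.*

The bound depends on neither the dimension nor the size of $Y$. No deterministic way of forming beliefs improves even its leading constant.

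**Theorem 3.** *Let $T\ge2$, and suppose that*

$$\Delta:=\frac{\pi}{\ln T+5}-250\sqrt{\frac{\ln(T+1)}{d}}>0.$$

*(a) For every deterministic algorithm there is a game in $\mathcal G_d$ on which each of its beliefs has a unique best response, and its output has gap at least $\Delta$.*

*(b) The bound $\Delta$ also holds, with ties broken by the oracle, for deterministic algorithms that may request best responses to arbitrary mixtures of the beliefs named so far.*

Part (a) shows that the difficulty does not come from tie-breaking. Part (b) covers every combination of `FollowTheLeader`, `BeTheLeader` and `BestResponse`, with any weights. A round in which the players move in turn counts as two of our rounds.

Theorems 2 and 3 give the first half of Theorem 1, and Section 4 proves the second half. Section 5 shows that the gain from randomization starts only at $T\approx\sqrt d$, and that it is lost in the quasiconvex-quasiconcave games of Sion's theorem [18].

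## 2 Proof of Theorem 2

*Proof.* Center the ball at the origin, and let $\phi(x):=\max_yg(x,y)$, a $G$-Lipschitz function. Choose a subgradient $a_t$ of $g(\cdot,y_t)$ at $p_t$ with $\|a_t\|\le G$, and define

$$\ell_t(x):=\phi(p_t)+\langle a_t,x-p_t\rangle=:\alpha_t+\langle a_t,x\rangle .$$

Then $\ell_t\le g(\cdot,y_t)$ on $X$. Since $\ell_t$ is affine,

$$K_t\max_yg(p_t,y)=K_t\,\ell_t(p_t)=\sum_{s<t}k_{t-s}\,\ell_t(x_s).$$

For the other player,

$$
\begin{aligned}
K_t\min_xg(x,q_t)&=K_t\,g(x_t,q_t)\\
(\text{Jensen})\quad&\ge\sum_{s<t}k_{t-s}\,g(x_t,y_s)\\
(\text{subgradient})\quad&\ge\sum_{s<t}k_{t-s}\,\ell_s(x_t).
\end{aligned}
$$

Extend $k$ to an odd sequence, with $k_0=0$ and $k_{-j}=-k_j$. Subtracting and summing over $t$ gives

$$\sum_tK_t\operatorname{gap}(p_t,q_t)\le\sum_{s,t}k_{t-s}\,\ell_t(x_s)=\sum_{s,t}k_{t-s}\langle a_t,x_s\rangle+\sum_t\alpha_t(K_t-K_{T+1-t}).\tag{1}$$

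The first sum on the right is controlled by a smoothed form of Hilbert's inequality. Convolution with $k$ has Fourier multiplier

$$2i\sum_{j=1}^M\Big(1-\frac jM\Big)\frac{\sin j\omega}{j}.$$

This is $i$ times a Fejér mean of the function $\pi-\omega$ on $(0,2\pi)$. The Fejér kernel is a probability density, so the multiplier has modulus at most $\pi$. By Parseval and Cauchy-Schwarz,

$$\sum_{s,t}k_{t-s}\langle a_t,x_s\rangle\le\pi\Big(\sum_t\|a_t\|^2\Big)^{1/2}\Big(\sum_s\|x_s\|^2\Big)^{1/2}\le\pi TGR .$$

For the second sum, put $K_\infty:=\sum_{j\ge1}k_j=\sum_{j=1}^M1/j-1\ge\ln M-\frac12$. Then

$$\sum_{t\ge1}(K_\infty-K_t)=\sum_{j\ge1}jk_j\le M/2 .\tag{2}$$

The coefficients $K_t-K_{T+1-t}$ sum to zero, and by (2) their absolute values sum to at most $M$. The numbers $\alpha_t=\phi(p_t)-\langle a_t,p_t\rangle$ lie in an interval of length $4GR$. So the second sum is at most $2MGR$.

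Finally, (2) gives $\sum_{t\le T}K_t\ge TK_\infty-M/2\ge T(\ln M-1)$. The gap is a convex function, so dividing (1) by $\sum_tK_t$ completes the proof. $\square$

Averaging over many time scales at once also drives recent results on high-dimensional calibration [8, 16].

## 3 Proof of Theorem 3

Our oracle ignores the questions. On round $t$ it returns the same random vector $b_t$ for both players, and later vectors will beat earlier ones. We then build a game in which all of these answers were correct.

We treat the algorithm's output as a last pair of beliefs $(p_N,q_N)$, and set

$$N:=T+1\ge3,\qquad\delta:=7\sqrt{\frac{\ln N}{d}},\qquad\mu:=\mathcal N(0,I_d/d).$$

We have $\delta<1$ whenever the bound being proved is positive. We use two standard facts [4, 19].

- If $F$ is $L$-Lipschitz, then $\operatorname{Var}_\mu F\le L^2/d$. Moreover, each of the events $\pm(F-\mathbb E_\mu F)\ge u$, for $u\ge0$, has probability at most $e^{-du^2/(2L^2)}$.
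- We have $\mu\{a:|\,\|a\|^2-1|>\delta\}\le2e^{-d\delta^2/8}\le2N^{-6}$.

### 3.1 The answers

We use the square-root factorization of the triangular all-ones matrix, familiar from private counting [7]. The factorization norm of this matrix is known to be asymptotic to $(\ln N)/\pi$ [14], and this is where our constant comes from.

Let $f_j:=\binom{2j}{j}4^{-j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Then $\sum_{i+j=r}f_if_j=1$ for all $r\ge0$, and $f_j^2\le1/(\pi j)$ for $j\ge1$. Hence

$$\theta:=\Big(\sum_{j=0}^{T}f_j^2\Big)^{-1}\quad\text{satisfies}\quad\frac{\pi}{\ln T+5}\le\theta<1 .$$

Draw independent vectors $\zeta_i\sim\mu$ for $i\in\mathbb Z$. For $1\le t\le N$, define

$$\tilde b_t:=\sqrt\theta\sum_{j=0}^Tf_j\zeta_{t-j},\qquad c_t:=\sqrt\theta\sum_{j=0}^Tf_j\zeta_{t+j},\qquad b_t:=\frac{\tilde b_t}{\max\{1,\|\tilde b_t\|\}} .$$

Both $\tilde b_t$ and $c_t$ have law $\mu$, and $\mathbb E\langle c_s,\tilde b_t\rangle=\theta\,\mathbf 1[s\le t]$.

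Run the algorithm with the answers $x_t=y_t=b_t$. Its beliefs up to round $t$ involve only the $\zeta_i$ with $i<t$. They are therefore independent of $c_s$ for every $s\ge t$.

**Lemma 1.** *For any algorithm, deterministic or randomized, the following hold with probability at least $1-1/N$:*

$$\|c_s\|\le1+\delta/2,\qquad\big|\langle c_s,b_t\rangle-\theta\,\mathbf 1[s\le t]\big|\le2\delta\qquad\text{for all }s,t,\tag{3}$$

$$|\langle c_s,p_t\rangle|\le\delta,\qquad|\langle c_s,q_t\rangle|\le\delta\qquad\text{for all }s\ge t.\tag{4}$$

*Proof.* The vectors $c_s$, $\tilde b_t$ and $c_s\pm\tilde b_t$ are isotropic Gaussians. Suppose that each has squared norm within a factor $1\pm\delta$ of its mean. By polarization, $\langle c_s,\tilde b_t\rangle$ is then within $\delta$ of its mean. Also $\|c_s\|\le1+\delta/2$ and $\|b_t-\tilde b_t\|\le\delta/2$. This gives (3).

By independence, each inequality in (4) fails with probability at most $2e^{-d\delta^2/2}$. In total there are at most $5N^2$ bad events, each of probability at most $2N^{-6}$. $\square$

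### 3.2 From answers to a game

We first show that row and column constraints which agree where they cross can be met by a single game.

**Lemma 2.** *Let $(F_i,v_i)_i$ and $(H_j,u_j)_j$ be nonempty families, with $v_i\in Y$ and $u_j\in X$. Let the $F_i:X\to\mathbb R$ be convex and the $H_j:Y\to\mathbb R$ concave, all of them $L$-Lipschitz. Suppose that $F_i(u_j)\le H_j(v_i)$ for all $i,j$. Then there is a convex-concave $g$, $L$-Lipschitz in each argument, with*

$$g(\cdot,v_i)\ge F_i\quad\text{and}\quad g(u_j,\cdot)\le H_j\qquad\text{for all }i,j.$$

*Proof.* With $\lambda$ ranging over finitely supported probability vectors, put $v_\lambda:=\sum_i\lambda_iv_i$ and

$$g(x,y):=\sup_\lambda\Big\{\sum_i\lambda_iF_i(x)-L\|y-v_\lambda\|\Big\}.$$

Point masses give $g(\cdot,v_i)\ge F_i$. For every $\lambda$,

$$\sum_i\lambda_iF_i(u_j)\le\sum_i\lambda_iH_j(v_i)\le H_j(v_\lambda)\le H_j(y)+L\|y-v_\lambda\|,$$

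so $g(u_j,\cdot)\le H_j$. The expression in braces is $L$-Lipschitz in $x$ and in $y$, so $g$ is finite and $L$-Lipschitz in each argument. The expression is also convex in $x$ and jointly concave in $(\lambda,y)$, so $g$ is convex-concave. $\square$

We call the $(F_i,v_i)$ *lower data* and the $(H_j,u_j)$ *upper data*.

**Definition.** *Affine functions $\ell_1,\dots,\ell_N$ form a **ladder** with error $\eta$ if they are $(1+\eta)$-Lipschitz and*

$$\ell_s(b_t)\le\eta-\theta\,\mathbf 1[s\le t]\qquad\text{for all }s,t.\tag{5}$$

*A point $p$ **stands on rung $t$** if $\ell_t(p)\ge-\eta$ and $\ell_s(p)\le\ell_t(p)$ for all $s>t$.*

**Lemma 3.** *Two ladders $\ell,\ell'$ with error $\eta\le\theta/4$ determine a game in $\mathcal G_d$ with the following property. If $p$ stands on rung $t$ of $\ell$ and $q$ stands on rung $t$ of $\ell'$, then every $b_u$ with $u\ge t$ is a best response to both $p$ and $q$, and $\operatorname{gap}(p,q)\ge\theta-5\eta$.*

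*Proof.* Put $\kappa:=\theta/2-\eta\ge\eta$. Let $\phi_t:=\max_{s\le t}\ell_s$ and $\phi'_t:=\max_{s\le t}\ell'_s$. We use the following data.

- *Lower data:* $(\kappa+\phi_t,\ b_t)$ for each $t$, and $(-\kappa-\phi'_N(q),\ q)$ for each $q$ with $\phi'_N(q)\ge-\eta$.
- *Upper data:* $(-\kappa-\phi'_t,\ b_t)$ for each $t$, and $(\kappa+\phi_N(p),\ p)$ for each $p$ with $\phi_N(p)\ge-\eta$.

In each line, the function in the second kind of pair is a constant. The hypothesis of Lemma 2 amounts to four inequalities:

$$\phi_t(b_u)+\phi'_u(b_t)\le-2\kappa,\qquad\phi_t(p)\le\phi_N(p),\qquad\phi'_u(q)\le\phi'_N(q),\qquad\phi_N(p)+\phi'_N(q)\ge-2\kappa .$$

The first follows from (5), since either $t\le u$ or $u\le t$. The next two are immediate, and the last holds because $\kappa\ge\eta$. Let $g$ be the resulting game.

If $p$ stands on rung $t\le u$, then $\phi_u(p)=\phi_N(p)\ge-\eta$. Therefore

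$$g(p,b_u)\ge\kappa+\phi_N(p)\ge g(p,y)\qquad\text{for all }y.$$

Symmetrically, $g(b_u,q)\le-\kappa-\phi'_N(q)\le g(x,q)$ for all $x$. The gap is thus at least $2\kappa-2\eta=\theta-4\eta$. Dividing $g$ by $1+\eta$ places it in $\mathcal G_d$ and leaves a gap of at least $\theta-5\eta$. $\square$

### 3.3 Making the responses exact

The functions $-\langle c_t,\cdot\rangle$ form a ladder, and by (4) the belief $p_t$ almost stands on rung $t$. The classical way to make this exact, going back to Nemirovski and Yudin [15], is to lower each function slightly below the previous one. Here that would cost $2\delta$ per round, which we can afford for only about $\sqrt d$ rounds.

The next lemma is the heart of the proof. It lets us pay $O(\delta)$ once for all $N$ rounds, provided that we may also tilt each function slightly.

**Lemma 4.** *For any points $z_1,\dots,z_N$ of the unit ball, there are numbers $\chi_t\in[-\delta,\delta]$, with $\chi_t$ depending only on $z_1,\dots,z_t$, such that each set*

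$$C_t:=\{a\in\mathbb R^d:\ \chi_t+\langle a,z_r-z_t\rangle\le\chi_r\ \text{ for all }r<t\}$$

*has $\mu(C_t)\ge N^{-2}$.*

*Proof.* Set $\chi_1:=0$, so that $C_1=\mathbb R^d$. Given $\chi_1,\dots,\chi_{t-1}$, define

$$\psi_{t-1}(a):=\max_{r<t}\{\langle a,z_r\rangle-\chi_r\},\qquad\xi_t(a):=\langle a,z_t\rangle-\psi_{t-1}(a).$$

Let $\chi_t$ be the largest number with $\mu\{\xi_t\ge\chi_t\}\ge N^{-2}$. Then $C_t=\{\xi_t\ge\chi_t\}$ has the required measure, and $\mu\{\xi_t>\chi_t\}\le N^{-2}$.

For the upper bound on $\chi_t$, note that $\xi_t(a)\le\langle a,z_t-z_1\rangle$. Hence $\mu\{\xi_t\ge\delta\}\le e^{-d\delta^2/8}<N^{-2}$, and so $\chi_t\le\delta$.

For the lower bound we use $\mathbb E_\mu\psi_t$ as a potential. The increment $D_t:=\psi_t-\psi_{t-1}=\max\{\xi_t-\chi_t,0\}$ is 2-Lipschitz, and it vanishes outside a set of measure at most $N^{-2}$. Thus

$$
\begin{aligned}
(\text{Cauchy-Schwarz})\qquad(\mathbb E D_t)^2&\le N^{-2}\,\mathbb E D_t^2\\
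(\text{variance bound})\qquad&\le N^{-2}\big(4/d+(\mathbb E D_t)^2\big).
\end{aligned}
$$

This gives $\mathbb E D_t\le2/\sqrt{d(N^2-1)}$. Since $\mathbb E\psi_1=0$, summing over at most $N-1$ steps yields $\mathbb E\psi_t\le2/\sqrt d\le\delta$. Finally, $\psi_t(a)\ge\langle a,z_t\rangle-\chi_t$, so $-\chi_t\le\mathbb E\psi_t\le\delta$. $\square$

*Proof of Theorem 3(b).* The oracle answers every request on round $t$ with $b_t$. Apply Lemma 4 to $p_1,\dots,p_N$.

The function $\operatorname{dist}(\cdot,C_t)$ is 1-Lipschitz and vanishes on a set of measure at least $N^{-2}$. By the lower tail bound, its mean is at most $2\sqrt{(\ln N)/d}$. By the upper tail bound, it exceeds $\delta$ with probability at most $N^{-12}$. The vector $-c_t$ has law $\mu$ and is independent of $C_t$. So, except with that probability, there is a point

$$a_t\in C_t\qquad\text{with}\qquad\|a_t+c_t\|\le\delta .$$

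The same argument applies to $q_1,\dots,q_N$. Since $1/N+2N\cdot N^{-12}<1$, we can fix an outcome in which all these points exist and (3) and (4) hold. Define

$$\ell_t(x):=\chi_t+\langle a_t,x-p_t\rangle .$$

Its slope has norm at most $1+3\delta/2$, and on the unit ball

$$|\ell_t(x)+\langle c_t,x\rangle|\le|\chi_t|+|\langle a_t+c_t,x-p_t\rangle|+|\langle c_t,p_t\rangle|\le4\delta .$$

By (3), $\ell$ is a ladder with error $6\delta$. We have $\ell_t(p_t)=\chi_t\ge-\delta$. For $s>t$, the membership $a_s\in C_s$ gives $\ell_s(p_t)\le\chi_t$. So $p_t$ stands on rung $t$. Construct $\ell'$ from the $q_t$ in the same way.

The assumption $\Delta>0$ implies $35\delta<\theta$, so Lemma 3 applies. In the resulting game, $b_t$ is a best response to each of $p_1,\dots,p_t$, and hence to every mixture of them. The same holds for $q_1,\dots,q_t$. All the answers were therefore valid, and the output has gap at least $\theta-30\delta\ge\Delta$. $\square$

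*Proof of Theorem 3(a).* We may assume that $p_1,\dots,p_N$ are distinct, and likewise $q_1,\dots,q_N$. Indeed, whenever the algorithm repeats a belief, we can name an unused point in its place and hand the algorithm the stored answer. Its output is then some pair $(p_i,q_j)$.

Construct $\ell$ and $\ell'$ as above. Since $p_t$ stands on rung $t$, some index $s(t)\le t$ maximizes $\ell_s(p_t)$ over all $s$. Define the affine functions

$$h_t(x):=\ell_{s(t)}(x)+\frac\delta2\big(\|x\|^2-\|x-p_t\|^2\big).$$

Because $s(t)\le t$, they form a ladder with error $\eta:=7\delta\le\theta/4$. Moreover,

$$h_t(p_t)\ge-\delta,\qquad h_s(p_t)<h_t(p_t)\quad\text{for all }s\ne t.\tag{6}$$

Define $h'_t$ similarly, and put $\kappa:=\theta/2-\eta\ge7\delta$. For a small $\tau\in(0,1)$, use the following data for each $t$.

- *Lower data:* $(\kappa+h_t,\ b_t)$ and $\big(-\kappa-h'_t(q_t)+\tau\|\cdot-b_t\|,\ q_t\big)$.
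- *Upper data:* $(-\kappa-h'_t,\ b_t)$ and $\big(\kappa+h_t(p_t)-\tau\|\cdot-b_t\|,\ p_t\big)$.

The hypothesis of Lemma 2 is implied by the following inequalities, for all $s,t$:

$$
\begin{aligned}
h_s(b_t)+h'_t(b_s)&\le-2\kappa, & h_s(p_t)&\le h_t(p_t)-\tau\|b_s-b_t\|,\\
h_s(p_s)+h'_t(q_t)&\ge4\tau-2\kappa, & h'_s(q_t)&\le h'_t(q_t)-\tau\|b_s-b_t\|.
\end{aligned}
$$

The first follows from (5). The other three follow from (6) once $\tau$ is small enough. The resulting game satisfies

$$g(p_t,b_t)\ge\kappa+h_t(p_t)\ge g(p_t,y)+\tau\|y-b_t\|\qquad\text{for all }y.$$

So $b_t$ is the unique best response to $p_t$, and symmetrically to $q_t$. Every pair $(p_i,q_j)$ has gap at least $2\kappa-2\delta\ge\theta-4\eta$. After dividing $g$ by $1+\eta$, the gap is at least $\theta-35\delta\ge\Delta$. $\square$

## 4 Recovering a Polynomial Rate with Random Beliefs

The game of Section 3 is tailored to the exact points that the algorithm will name, and a little noise rules this out. We combine Hannan's perturbation [9] with the usual Frank-Wolfe step size.

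Write $Z:=X\times Y$, and let $U$ be uniform on $Z$ within its affine hull. Let $\beta>0$ be any number such that, in total variation distance,

$$\operatorname{TV}\big(U,\ U+h(z-z')\big)\le\beta h\qquad\text{for all }z,z'\in Z,\ h\ge0.\tag{7}$$

**Algorithm 2** Fictitious play with random beliefs

1. **Input:** $T$, $\sigma:=\min\{1,\sqrt{8\beta/T}\}$, $\gamma_t:=\frac2{t+1}$, and any $w_0\in Z$.
2. **for** $t=1,\dots,T$ **do**
3. $\quad$ Draw a fresh copy $U_t$ of $U$, and name $(p_t,q_t):=(1-\sigma)w_{t-1}+\sigma U_t$.
4. $\quad$ Receive $r_t:=(x_t,y_t)$, and set $w_t:=(1-\gamma_t)w_{t-1}+\gamma_tr_t$.
5. **Output:** $(1-\sigma)w_T+\sigma U_{T+1}$, with $U_{T+1}$ another fresh copy.

For a nonlinear $g$, responding to an average is different from following the leader, so the usual regret analysis does not apply. We use the antisymmetry of the game instead.

**Theorem 4.** *Let $g$ be convex-concave, with values in an interval of length $\Omega$. For any tie-breaking rule, the output of Algorithm 2 has expected gap at most $\Omega\sqrt{32\beta/T}$. One may always take $\beta=\dim X+\dim Y$. If $X$ and $Y$ are Euclidean balls in $\mathbb R^d$, one may take $\beta=2\sqrt{d+1}$.*

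On $\mathcal G_d$ we have $\Omega\le4$, so this completes Theorem 1.

*Proof.* For $z=(x,y)$ and $z'=(x',y')$, put $\Gamma(z,z'):=g(x,y')-g(x',y)$. This function is antisymmetric and convex in $z$, and $|\Gamma|\le\Omega$. Also $\operatorname{gap}(z)=\max_{z'}\Gamma(z,z')$, and the maximum is attained at the pair of best responses. The bound is trivial if $\sigma=1$, so assume $\sigma<1$. Define

$$\Phi(w):=\mathbb E\operatorname{gap}\big((1-\sigma)w+\sigma U\big).$$

Condition on the history before round $t$, and let $B:Z\to Z$ be the oracle's response map on that round. Let $U'$ be an independent copy of $U$, and put

$$z^-:=(1-\sigma)w_{t-1}+\sigma U',\qquad z^+:=(1-\sigma)w_t+\sigma U'.$$

Then $z^+=(1-\gamma_t)z^-+\gamma_t(1-\sigma)r_t+\gamma_t\sigma U'$. By convexity,

$$\operatorname{gap}(z^+)=\Gamma(z^+,B(z^+))\le(1-\gamma_t)\operatorname{gap}(z^-)+\gamma_t(1-\sigma)\,\Gamma(r_t,B(z^+))+\gamma_t\sigma\Omega .$$

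Given $r_t$, the laws of $z^+$ and $z^-$ are within $\beta\gamma_t/\sigma$ in total variation, by (7). Furthermore, $r_t$ and $B(z^-)$ are independent and identically distributed. Hence

$$
\begin{aligned}
\mathbb E\,\Gamma(r_t,B(z^+))&\le\mathbb E\,\Gamma(r_t,B(z^-))+2\Omega\beta\gamma_t/\sigma\\
(\text{antisymmetry})\quad&=2\Omega\beta\gamma_t/\sigma .
\end{aligned}
$$

So $e_t:=\mathbb E\Phi(w_t)-\sigma\Omega$ obeys the Frank-Wolfe recursion $e_t\le(1-\gamma_t)e_{t-1}+2\Omega\beta\gamma_t^2/\sigma$. Multiplying by $t(t+1)$ and telescoping gives

$$\mathbb E\Phi(w_T)\le\sigma\Omega+\frac{8\Omega\beta}{\sigma T}=\Omega\sqrt{32\beta/T}.$$

It remains to check (7). For $h\le1$, the set $Z\cap(Z+h(z-z'))$ contains $(1-h)Z+hz$. The distance is therefore at most $1-(1-h)^{\dim Z}\le h\dim Z$. For $h>1$ this bound is trivial.

For the unit ball, let $V_d$ denote its volume. A shift by $v$ uncovers volume at most $\|v\|V_{d-1}$. Log-convexity of the Gamma function gives $V_{d-1}/V_d\le\sqrt{(d+1)/(2\pi)}$. Since $\|v\|\le2h$, each of the two balls contributes at most $h\sqrt{d+1}$. $\square$

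## 5 The Limits of Randomization

On $\mathcal G_d$, the bound of Theorem 4 becomes useful only after about $\sqrt d$ rounds, and its proof uses convexity. Neither feature can be removed.

**Theorem 5.** *Let $T\ge2$. For every randomized algorithm, each of the following holds with probability at least $1-1/(T+1)$, for a suitable game and tie-breaking rule.*

*(a) The game is in $\mathcal G_d$, and the output has gap at least*

$$\frac{\pi}{\ln T+5}-125\,T\sqrt{\frac{\ln(T+1)}d}.$$

*(b) The game is played on the unit balls of $\mathbb R^d$, is 1-Lipschitz in each argument, quasiconvex in $x$ and quasiconcave in $y$, and the output has gap at least*

$$\frac{\pi}{\ln T+5}-35\sqrt{\frac{\ln(T+1)}d}.$$

*Proof.* We may assume that the bound in question is positive. We use the notation of Section 3. By Lemma 1 and averaging, we can fix the $\zeta_i$ so that (3) holds, and so that (4) holds with probability at least $1-1/N$ over the algorithm's seed. Both games below depend only on the $\zeta_i$. On round $t$ the oracle returns $b_t$ whenever it is a best response.

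(a) Take $\ell_t=\ell'_t:=-\langle c_t,\cdot\rangle-2\delta t$. By (3), this is a ladder with error $\eta:=(2N+1)\delta\le25\,T\sqrt{(\ln N)/d}$, which is less than $\theta/4$. When (4) holds, $p_t$ and $q_t$ stand on rung $t$ for every $t$. Lemma 3 gives the claim.

(b) Put $\kappa:=\theta/2-2\delta$. Let $u_t(z)$ be $\theta/2-\langle c_t,z\rangle$ clipped to $[-\kappa,\kappa]$, a function that is both quasiconvex and quasiconcave. Define $g_{N+1}:=0$ and

$$g_t(x,y):=\max\big\{u_t(x),\ \min\{-u_t(y),\ g_{t+1}(x,y)\}\big\},\qquad g:=g_1.$$

Quasiconvexity is preserved by maxima, and by taking a minimum with a constant. The symmetric statement holds for quasiconcavity. So $g$ is quasiconvex-quasiconcave. It is also $(1+\delta)$-Lipschitz in each argument, with values in $[-\kappa,\kappa]$.

By (3), $u_s(b_t)=-\kappa$ for all $s\le t$. When (4) holds, $u_t(p_t)=u_t(q_t)=\kappa$. Descending from $g_t$ to $g_1$, we find $g(p_t,b_t)=\kappa$ and $g(b_t,q_t)=-\kappa$. So $b_t$ is a best response to both beliefs, and the output has gap $2\kappa=\theta-4\delta$. Dividing $g$ by $1+\delta$ leaves at least $\theta-5\delta$. $\square$

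By part (a), Algorithm 1 is asymptotically optimal even among randomized algorithms when $T=o(\sqrt d/\ln^{3/2}d)$. By Theorem 4, it is beaten once $T$ exceeds a constant multiple of $\sqrt d\,\ln^2d$. Up to logarithmic factors, randomization thus begins to help at $T=\sqrt d$. Part (b) shows that, for best-response algorithms, Sion's games are exponentially harder than convex-concave ones.

Two questions remain open. We have not determined the deterministic rate when $d=O(\ln^3T)$, nor the optimal randomized rate when $T$ is much larger than $\sqrt d$. For finite and infinite games whose payoffs can also be queried, a different theory based on combinatorial dimensions applies [3].
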